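\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,noend]{algorithm2e}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\br}{\mathrm{BR}}
\newcommand{\one}{\mathbf{1}}

\title{Bayesian Strategic Classification:\\
A Short Proof for Optimal Information Release}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Bayesian strategic classification, a learner announces a set of classifiers
that contains the one it uses, and agents manipulate their features in response
to the resulting posterior. Cohen, Sharifi-Malvajerdi, Stangl, Vakilian, and Ziani
showed that, for a uniform prior over $n$ thresholds, an announcement of maximum
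accuracy can be found in time $O(n^3)$.

We give a short, self-contained proof of this theorem. We regard an announcement
as the result of \emph{deleting} thresholds from the support of the prior. Counting
deletions gives necessary conditions for the learner to induce a given acceptance
cutoff, and deleting from left to right shows that they are sufficient. The learner
can therefore optimize without building candidate announcements or computing best
responses to them. We also give a short proof of the same authors' oracle lower
bound for the agents' best response, and sharpen it from $\Omega(2^n/\sqrt n)$ to
$\Omega(2^n)$.
\end{abstract}

\section{Introduction}

Applicants who know that they will be screened by a score have a reason to inflate
it. How far they go depends on where they believe the bar is. A school that says
``our bar is one of these three numbers'' may thus admit a different group of
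students than a school that publishes the bar itself. \emph{Strategic
classification} \citep{hardt} studies classification in the presence of such
behavior, usually with a public classifier. \citet{cohen} proposed a Bayesian
version, in which agents hold a prior over classifiers and the learner truthfully
narrows it down to a subset.

Which subset should the learner choose? \citet{cohen} show that the question is
NP-hard for general priors, even for thresholds on a line. Their main algorithmic
theorem answers it in time $O(n^3)$ when the prior is uniform over $n$
thresholds.\footnote{This is their Theorem~4.13. Numbered references to their paper
follow the arXiv version of February 2024.} Its proof begins with six lemmas on best
responses and on the cutoff between rejected and accepted agents (their Lemmas~4.5
and 4.8--4.12). For each of $O(n^3)$ guesses it then builds a candidate subset and
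examines the agents' responses to it. Two extremal properties of the candidate are
invoked to conclude that, if it fails, so does every other subset for that guess.

We ask instead whether the achievable cutoffs can be read directly from the prior.
They can, and this makes the proof much shorter.

\paragraph{Summary of contributions:}
\begin{itemize}
\item Our main contribution is a simpler proof of the $O(n^3)$ theorem, for every
data distribution and with the original tie-breaking rule
(Section~\ref{sec:learner}). It rests on an exact test for achievable cutoffs,
Lemma~\ref{lem:test}. We need no monotonicity or interval lemmas for best responses,
and no extremal comparison between subsets. The algorithm builds only one subset, so
its running time is immediate.
\item Independently, we reprove the main hardness result on the agents' side, their
Theorem~3.1, with the optimal order $\Omega(2^n)$ (Section~\ref{sec:agents}).
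\end{itemize}

\paragraph{Related Work.}
The closest work is \citet{cohen}, and we know of no other proof of either theorem.
We use none of their results, but we keep several of their ideas: subtracting
position from acceptance probability, summarizing a release by a cutoff $R_H$, and
looking for this cutoff among the numbers $h_i-j/\ell$. The subset left by our
deletions has the same shape as their candidates. The new ingredient is the test and
its proof. Our lower bound follows their plan of hiding one profitable point, with a
different instance, and ends with the averaging argument of \citet{yao}.

Two classical ideas lie in the background. Lemma~\ref{lem:cutoff} uses the picture
behind the rising sun lemma of \citet{riesz}, and the deletion procedure resembles
greedy scheduling of unit-length jobs with deadlines \citep{lawler}. Among related
models, \citet{braverman} study randomized classifiers on a line, where a Lipschitz
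condition on the acceptance probability keeps agents from moving. \citet{hikri}
also let the learner announce a set of classifiers, but their agents respond to its
worst member rather than to a posterior.

\section{Model}

We work in the model of \citet{cohen}. An agent is a point $x\in\mathcal X$ drawn
from a distribution $D$, with true label $f(x)\in\{0,1\}$. Moving from $x$ to $z$
costs $c(x,z)$. The learner's classifier $h$ is fixed.

\paragraph{Priors and Releases.}
The agents share a prior $\pi$ whose support $V=\{h_1,\dots,h_n\}$ contains $h$. A
\emph{release} is a set $H\subseteq V$ with $h\in H$. On seeing $H$, the agents
condition their prior on it, obtaining $\pi|_H$.

\paragraph{The Game.}
After the learner picks $H$, agent $x$ moves to a point $\br(x,H)$ that maximizes
\[
u_x(z,H)\triangleq \Pr_{h'\sim\pi|_H}[h'(z)=1]-c(x,z),
\]
choosing the cheapest maximizer if there are several. The agent is \emph{accepted}
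if $h(\br(x,H))=1$. The learner seeks a release that maximizes the accuracy
\[
U(H)\triangleq\Pr_{x\sim D}\big[h(\br(x,H))=f(x)\big].
\]

\section{The Agents' Problem: A Tight Oracle Lower Bound}\label{sec:agents}

Here an algorithm is given an agent and a posterior $P$ over $h_1,\dots,h_n$, and
it sees the classifiers only through a projection oracle. A query consists of any
point $x$ and two index sets $I^+,I^-$. Its \emph{region} is the set of points
accepted by every $h_i$ with $i\in I^+$ and rejected by every $h_i$ with $i\in I^-$.
The oracle returns the minimizers of $c(x,\cdot)$ over the region, if there are any.
Exhaustive search over $I^+$ finds a best response with $2^n$ queries.

\begin{theorem}[Oracle Lower Bound]\label{thm:oracle}
Let $\mathcal X=\reals^2$ and $c(x,z)=\|x-z\|_p$, for any real $p\ge1$. A randomized
algorithm that finds a best response with probability at least $2/3$ needs at least
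$2^n/3-1$ queries in the worst case.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Put the agent at the origin, and let $N=2^n-1$ and $P(h_i)=2^{i-1}/N$. In the base
instance, mark the points $z_s=(s/N,0)$ for $s=1,\dots,N$, and let $h_i$ accept
exactly those $z_s$ for which the $i$th lowest bit of $s$ is $1$. Then $z_s$ costs
$s/N$ and is accepted with probability $s/N$, so no point has positive utility. In
instance $s$, replace $z_s$ by $z_s'=((s-\frac12)/N,0)$. This makes $z_s'$ the unique
best response and preserves the order of the marked points.

For any query, at most two instances answer differently from the base instance.
If $I^+\neq\emptyset$, the region consists of marked points. Consider the last of
them with first coordinate at most $x_1$, and the first with first coordinate above
$x_1$, where these exist. Since order is preserved, shifting any other marked point
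leaves the answer unchanged. If $I^+=\emptyset$, the region is the plane minus some
marked points. The answer is then $x$ if $x$ is in the region, and there is no
minimizer otherwise. It can change in instance $s$ only if $x\in\{z_s,z_s'\}$.

Fix the random bits of a $q$-query algorithm. On all but at most $2q$ instances it
runs exactly as on the base instance, and the output of that run is correct for at
most one $s$. For uniformly random $s$, its success probability is therefore at most
$(2q+1)/N$. Hence $q\ge N/3-1/2\ge 2^n/3-1$.
\end{proof}

\section{The Learner's Problem: Discrete Uniform Priors}\label{sec:learner}

We first reduce each release to a single cutoff, then determine which cutoffs occur,
and finally pick the best one.

\subsection{The Setup: Thresholds and Cutoffs}

Let $\mathcal X=[0,B]$ and $c(x,z)=|x-z|$. The ground truth $f$ and all classifiers
have the form $\one[x\ge t]$, and we identify each with its threshold $t$. The prior
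is uniform over $V$; repeated thresholds, if any, count with multiplicity. We let
agents move on the whole real line.\footnote{This changes no best response, since an
agent either stays or moves up to a threshold. If some thresholds exceed $B$, first
add $1$ to each of them, so that no agent in $[0,B]$ would pay to reach one.}

Fix a release size $\ell\in\{1,\dots,n\}$. For a set $S\subseteq V$ of \emph{any}
size, define $G_S(z)\triangleq|S\cap(-\infty,z]|-\ell z$, so that
\begin{equation}\label{eq:inc}
G_S(v)-G_S(u)=|S\cap(u,v]|-\ell(v-u)\qquad\text{for }u\le v.
\end{equation}
The function $G_S$ is right-continuous, jumps up at the points of $S$, and has slope
$-\ell$ elsewhere. For a release $H$ of size $\ell$, moving left never helps, and
$u_x(z,H)=G_H(z)/\ell+x$ for $z\ge x$. Thus $\br(x,H)$ is the leftmost maximizer of
$G_H$ on $[x,\infty)$.

\begin{lemma}[Cutoff]\label{lem:cutoff}
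Let $H$ be a release of size $\ell$, and let $m=\max_{z\ge h}G_H(z)$. There is a
largest point $R_H<h$ with $G_H(R_H)\ge m$. It satisfies $R_H\le h-1/\ell$ and
$G_H(R_H)=m$, and agent $x$ is accepted if and only if $x>R_H$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cutoff}]
The set $\{z:G_H(z)\ge m\}$ is closed and contains all sufficiently negative $z$. It
avoids $(h-1/\ell,h)$, where $G_H(z)<G_H(h)$ by \eqref{eq:inc} and $h\in H$. So
$R_H$ exists and is at most $h-1/\ell$, and right-continuity gives $G_H(R_H)=m$.
Finally, the leftmost maximizer on $[x,\infty)$ lies below $h$ exactly when some
$z\in[x,h)$ has $G_H(z)\ge m$, that is, when $x\le R_H$.
\end{proof}

\subsection{An Exact Test for Achievable Cutoffs}

A release of size $\ell$ arises from $V$ by $n-\ell$ deletions, and each deletion
lowers an increment \eqref{eq:inc} by $0$ or $1$. This constrains the possible
cutoffs in terms of $G_V$ alone. The next lemma shows that there is no further
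constraint.

\begin{lemma}[Deletion Test]\label{lem:test}
A number $r\le h-1/\ell$ is the cutoff $R_H$ of some release of size $\ell$ if and
only if $r=d-j/\ell$ for some $j\in\{1,\dots,\ell\}$ and some $d\in V$ with $d\ge h$
such that
\begin{align}
G_V(d)-G_V(z)&>0 &&\text{for all } z\in(r,d),\tag{A}\label{eq:A}\\
G_V(z)-G_V(r)&\le n-\ell &&\text{for all } z\ge d.\tag{B}\label{eq:B}
\end{align}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
\emph{Necessity.} Let $r=R_H$, and let $d\in H$ be the leftmost maximizer of $G_H$
on $[h,\infty)$. Then $G_H(r)=G_H(d)$, so by \eqref{eq:inc} the number
$j=\ell(d-r)$ equals $|H\cap(r,d]|\in\{1,\dots,\ell\}$. By the choice of $r$ and
$d$, we have $G_H(d)-G_H(z)>0$ for $z\in(r,d)$, and $G_H(z)-G_H(r)\le0$ for
$z\ge d$. Restoring the deleted thresholds raises each of these increments by an
amount between $0$ and $n-\ell$. This gives \eqref{eq:A} and \eqref{eq:B}.

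\emph{Sufficiency.} Letting $z\downarrow r$ in \eqref{eq:A} and taking $z=d$ in
\eqref{eq:B} gives $0\le|V\cap(r,d]|-j\le n-\ell$. Since $1\le j\le\ell$, we can
therefore obtain a release $H$ from $V$ in two steps:
\begin{enumerate}
\item Delete thresholds in $(r,d]$ from left to right, skipping $h$, until $j$
remain in $(r,d]$.
\item Delete thresholds above $d$ from left to right, followed by thresholds at or
below $r$, stopping as soon as $\ell$ remain in total.
\end{enumerate}
Step 1 ensures that $G_H(d)=G_H(r)$. To conclude that $R_H=r$, it remains to check
that $G_H(z)\le G_H(r)$ for all $z>r$, with strict inequality when $z<h$.
\begin{itemize}
\item \textbf{Case 1: $r<z<d$.} If nothing was deleted from $(z,d]$, then
$G_H(z)<G_H(d)$ by \eqref{eq:A}. Otherwise nothing but $h$ can remain in $(r,z]$, so
$G_H(z)-G_H(r)=\one[z\ge h]-\ell(z-r)$. This is negative for $z<h$, and it is at most
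$1-\ell(h-r)\le0$ for $z\ge h$.
\item \textbf{Case 2: $z\ge d$.} If nothing remains in $(d,z]$, then
$G_H(z)\le G_H(d)$. Otherwise all $n-\ell$ deleted thresholds lie in $(r,z]$, so
$G_H(z)\le G_H(r)$ by \eqref{eq:B}.\qedhere
\end{itemize}
\end{proof}

\begin{example}
Let $V=\{1.1,1.5,1.7\}$, $h=1.5$, and $\ell=2$. The numbers $d-j/2$ that are at most
$h-1/2$ are $0.5$, $0.7$, and $1$. All three satisfy \eqref{eq:A}, while
\eqref{eq:B} reads $r\le0.7$. So the achievable cutoffs are $0.5$ and $0.7$, and the
deletions produce the releases $\{1.1,1.5\}$ and $\{1.5,1.7\}$, respectively.
\end{example}

\subsection{A Cubic-Time Algorithm}

By Lemma~\ref{lem:cutoff}, $U(H)=W(R_H)$, where
\[
W(r)\triangleq 1-\Pr_{x\sim D}[r<x<f]-\Pr_{x\sim D}[f\le x\le r].
\]
Algorithm~\ref{alg:release} maximizes $W$ over the cutoffs that pass the test. We
charge unit time for arithmetic, comparisons, and the probability of an interval
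under $D$, as is implicit in \citet{cohen}.

\begin{algorithm}[ht]
\SetAlgoNoLine
\KwIn{support $V$, deployed threshold $h\in V$, ground truth $f$, distribution $D$}
Sort $V$\;
\For{$\ell=1,\dots,n$ and each $d\in V$ with $d\ge h$}{
  $\rho\gets\sup\{z<d: G_V(z)\ge G_V(d)\}$ and $M\gets\max_{z\ge d}G_V(z)$\;
  \For{$j=1,\dots,\ell$}{
    $r\gets d-j/\ell$\;
    \If{$\rho\le r\le h-1/\ell$ and $M-G_V(r)\le n-\ell$}{
      record $(\ell,d,j)$ with value $W(r)$\;
    }
  }
}
\KwOut{the release given by Steps 1 and 2 for a recorded triple of largest value}
\caption{Optimal Release by Deletion}
\label{alg:release}
\end{algorithm}

\begin{theorem}[Optimal Information Release]\label{thm:main}
For every uniform prior over a set $V$ of $n$ thresholds, every $h\in V$, and every
distribution $D$, Algorithm~\ref{alg:release} runs in time $O(n^3)$ and outputs a
release $H^\star$ with $U(H^\star)=\max\{U(H): h\in H\subseteq V\}$.
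\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The inequality $\rho\le r$ is \eqref{eq:A}, and $M-G_V(r)\le n-\ell$ is
\eqref{eq:B}. By Lemmas~\ref{lem:cutoff} and~\ref{lem:test}, the recorded triples
give exactly the cutoffs of releases, and the output has the cutoff of the chosen
triple. Since $U(H)=W(R_H)$, the output is optimal.

For each of the at most $n^2$ pairs $(\ell,d)$, one right-to-left pass over the at
most $n+1$ linear pieces of $G_V$ yields $M$, $\rho$, and the $\ell$ values
$G_V(d-j/\ell)$ in time $O(n)$. The deletions are performed once and take time
$O(n)$.
\end{proof}

\begin{remark}
The function $W$ is nondecreasing on $(-\infty,f)$ and nonincreasing on
$[f,\infty)$. It is therefore enough to evaluate it at two points, the nearest
achievable cutoffs on either side of $f$.
\end{remark}

\section*{Conclusion}

Under a uniform prior over thresholds, the cutoffs that a learner can induce are
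described by two inequalities on the support of the prior, and the $O(n^3)$ theorem
of \citet{cohen} follows by checking them. The description involves neither $f$ nor
$D$. By changing $W$, the same algorithm thus optimizes any objective that depends
only on which agents are accepted, such as a weighted sum of the false positive and
false negative rates. A natural next question is whether a comparable test exists
when several groups of agents, with different costs or priors, respond to one
release.

\end{document}
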